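# A NEARLY OPTIMAL MONOTONE RELAXATION SCHEDULE FOR SOR ON EVERY FULL-RANK LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal relaxation of the SOR method is classically known for consistently ordered matrices. We determine, up to one logarithmic factor, how many sweeps SOR needs to halve the energy norm of the error with the best constant or monotone relaxation schedule, for every least squares problem of full column rank and every column order. The answer is $1/\theta$, where $\theta$ is the smallest rotation angle of the sweep with $\omega=2$. The upper bound is attained by an explicit logistic schedule, whose asymptotic exponent we find exactly. On some matrices with $n$ columns this schedule needs $O(\log n)$ sweeps, while every constant $\omega$ needs at least $n^{1/4}/6$. For full-rank problems, inner iterations with $\omega=2$ give a CGLS method that has no parameter and avoids the logarithmic factor. For arbitrary rank, a fixed inner-iteration preconditioner comes within a factor $O(\log^{3/2}n)$ of SOR with any sequence of parameters shared by all columns.

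**Key words.** least squares problems, SOR method, relaxation parameter, inner-outer iteration, preconditioner, GMRES method, CG method

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$, $n\ge2$, have no zero column, and let $\boldsymbol b\in\mathbf R^m$. We are concerned with the problem

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2. \tag{1.1}$$

The NR-SOR method [2] applies successive overrelaxation (SOR) to $A^{\mathsf T}A\boldsymbol x=A^{\mathsf T}\boldsymbol b$ without forming $A^{\mathsf T}A$. Every symmetric positive definite matrix has the form $A^{\mathsf T}A$, so results for full column rank also describe ordinary SOR.

Morikuni and Hayami [10, 11] used NR-SOR as an inner iteration for the BA-GMRES method and justified it for $0<\omega<2$ and any rank. The performance depends on $\omega$. They pointed to the lack of theory for choosing $\omega$ for general matrices, and chose it by test runs [10, section 4.2]. A later analysis in terms of clustered eigenvalues is given in [9].

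For consistently ordered matrices, Young [19] expressed the optimal $\omega$ and the optimal rate through the spectral radius of the Jacobi matrix. There are extensions to $p$-cyclic matrices and estimates for Stieltjes matrices [18]. For general matrices, one has worst-case bounds over classes of problems [12, 17, 20], adaptive procedures based on Young's formula [6], and methods that learn $\omega$ from a sequence of systems [8]. We know of no earlier result that determines the best speed of SOR for each individual positive definite matrix.

At $\omega=2$, a sweep is a product of reflections and does not reduce the error. Steinerberger [16] and Shao [14, 15] obtained solvers by averaging reflected iterates. In [14], the cost is proportional to $1/\theta$, where $\theta$ is the angular gap between 1 and the spectrum of the product.

We show that this angle governs SOR itself. Let $k_*$ be the least number of sweeps that halves the energy norm of every error. The minimum is taken over all constant or monotone relaxation schedules, and each column may have its own fixed weight (Definition 2.1). Our main result is that every $A$ of full column rank satisfies

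$$\frac1{32}\cot\frac\theta2\ \le\ k_*\ \le\ \frac3\theta\ln\frac{22n}\theta+3. \tag{1.2}$$

The upper bound needs no weights. It is obtained by lowering $\omega$ from almost 2 to almost 0 along the logistic curve $\omega_t=2/(1+e^{\eta t})$. For small $\eta$ and nonorthogonal columns, a complete passage along this curve reduces the worst-case error by $e^{-\pi\theta/(2\eta)}$, up to a factor between $1-o(1)$ and 2. Examples show that the logarithm is necessary for schedules without weights, and that every constant $\omega$ can be far slower.

These results lead to inner-iteration preconditioners that need no tuning, including one for rank-deficient problems. All statements assume exact arithmetic. The lower bounds concern SOR as a solver, and do not apply to its Krylov subspace accelerations.

Section 2 sets up the sweeps and the angle $\theta$. Section 3 proves (1.2) and the exact exponent. Section 4 treats inner iterations and arbitrary rank, Section 5 gives the examples, and Section 6 contains conclusions.

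Vectors are written in bold, $\boldsymbol a_j$ is the $j$th column of $A$, and $(\cdot,\cdot)$ is the Euclidean inner product. We write $\|\cdot\|$ for the 2-norm, $\rho$ for the spectral radius, $\mathcal R(A)$ for the range, and $A^\dagger$ for the pseudoinverse.

## 2. Framework for the relaxation.

### 2.1. NR-SOR sweeps.

Algorithm 2.1 updates $\boldsymbol x$ and the residual $\boldsymbol r=\boldsymbol b-A\boldsymbol x$.

**Algorithm 2.1** One forward NR-SOR sweep.

1. *For* $j=1,2,\dots,n$, *Do*
2. $\quad\delta_j=\omega_j(\boldsymbol r,\boldsymbol a_j)/\|\boldsymbol a_j\|^2,\quad x_j=x_j+\delta_j,\quad \boldsymbol r=\boldsymbol r-\delta_j\boldsymbol a_j$
3. *EndDo*

We fix *weights* $w_1,\dots,w_n>0$ and write

$$\omega_j=\frac{2}{1+\tau w_j},\qquad \tau\ge0 .$$

Unit weights, $w_j=1$, give the usual method with $\omega=2/(1+\tau)$. Split $G=A^{\mathsf T}A=L+D+L^{\mathsf T}$, with $L$ strictly lower triangular and $D$ diagonal, and put

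$$N=\tfrac12D+L,\qquad W=\tfrac12D\operatorname{diag}(w_j).$$

Then $N+N^{\mathsf T}=G$, and the sweep solves $(N+\tau W)\boldsymbol\delta=A^{\mathsf T}\boldsymbol r$.

Let $\boldsymbol x_*$ solve (1.1). By the *error* we mean $\boldsymbol e=A(\boldsymbol x_*-\boldsymbol x)\in\mathcal R(A)$, so that $\|\boldsymbol e\|$ is the energy norm of $\boldsymbol x_*-\boldsymbol x$. Let $P_j$ be the orthogonal projector onto the span of $\boldsymbol a_j$. Since $A^{\mathsf T}\boldsymbol r=A^{\mathsf T}\boldsymbol e$, a sweep multiplies the error by

$$H(\tau)=(I-\omega_nP_n)\cdots(I-\omega_1P_1)=I-A(N+\tau W)^{-1}A^{\mathsf T}. \tag{2.1}$$

We always regard $H(\tau)$ as an operator on $\mathcal R(A)$ or its complexification. A backward sweep gives $H(\tau)^{\mathsf T}$.

The $j$th factor in (2.1) is normal, with eigenvalues among $1$ and $(\tau w_j-1)/(\tau w_j+1)$. Hence $\|H(\tau)\|\le1$ for complex $\tau$ with $\operatorname{Re}\tau\ge0$, and $H(\tau)$ is unitary for imaginary $\tau$. In particular, $U=H(0)$ is orthogonal. Changing one factor at a time gives

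$$\|H(\tau)-U\|\le2\tau\sum_jw_j,\qquad \|H(\tau)-I\|\le\frac2\tau\sum_jw_j^{-1},\qquad\tau>0. \tag{2.2}$$

**DEFINITION 2.1.** *$k_*$ is the least $k$ for which there are weights and a nondecreasing or nonincreasing sequence $\tau_1,\dots,\tau_k>0$ such that $\|H(\tau_k)\cdots H(\tau_1)\|\le1/2$.*

This minimum includes every constant choice of $\omega_1,\dots,\omega_n\in(0,2)$.

The next identity has the form of the kernel identity for characteristic functions of dissipative operators [3]. Put $F(\tau)=W^{1/2}(N+\tau W)^{-1}A^{\mathsf T}$.

**LEMMA 2.2.** *For $\sigma,\tau\ge0$ and $\boldsymbol y,\boldsymbol e\in\mathcal R(A)$,*

$$(\boldsymbol y,\boldsymbol e)-(H(\sigma)\boldsymbol y,H(\tau)\boldsymbol e)=(\sigma+\tau)\,(F(\sigma)\boldsymbol y,F(\tau)\boldsymbol e).$$

*Proof.* Let $(N+\sigma W)\boldsymbol\delta'=A^{\mathsf T}\boldsymbol y$ and $(N+\tau W)\boldsymbol\delta=A^{\mathsf T}\boldsymbol e$. The left-hand side equals

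$$(\boldsymbol\delta',(N+\tau W)\boldsymbol\delta)+((N+\sigma W)\boldsymbol\delta',\boldsymbol\delta)-(\boldsymbol\delta',G\boldsymbol\delta)=(\sigma+\tau)(\boldsymbol\delta',W\boldsymbol\delta).\qquad\square$$

### 2.2. The reflection angle.

**DEFINITION 2.3.** *The reflection angle $\theta\in[0,\pi]$ is the least $|\varphi|$ such that $e^{i\varphi}$ is an eigenvalue of $U$ on $\mathcal R(A)$.*

The angle depends on the order of the columns, but not on their scaling or on the weights.

**LEMMA 2.4.** *Assume that $A$ has full column rank. Let $K=\frac12(A^\dagger)^{\mathsf T}(L-L^{\mathsf T})A^\dagger$ and $Q=(A^\dagger)^{\mathsf T}WA^\dagger$. Then, on $\mathcal R(A)$,*

$$(I-H(\tau))^{-1}=\tfrac12I+K+\tau Q,\qquad\tau\ge0. \tag{2.3}$$

*Moreover, $\theta>0$ and*

$$\cot\frac\theta2=2\|K\|=\rho\big(G^{-1}(L-L^{\mathsf T})\big)=\max_{\boldsymbol 0\ne\boldsymbol v\in\mathbf C^n}\frac{|\operatorname{Im}\boldsymbol v^*N\boldsymbol v|}{\operatorname{Re}\boldsymbol v^*N\boldsymbol v}. \tag{2.4}$$

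*Proof.* By (2.1), the inverse is $(A^\dagger)^{\mathsf T}(N+\tau W)A^\dagger$. Inserting $N=\frac12(G+L-L^{\mathsf T})$ gives (2.3). For $\tau=0$, use $(1-e^{i\varphi})^{-1}=\frac12+\frac i2\cot\frac\varphi2$ and the skew symmetry of $K$. The last two expressions in (2.4) are the spectral radius and the numerical radius of $2K$. $\square$

Thus $\theta=\pi$ only when the columns are orthogonal.

Suppose that $G$ is consistently ordered and that its Jacobi matrix has spectral radius $\mu$. Young's relation [19] between Jacobi and SOR eigenvalues, $(\nu+\omega-1)^2=\nu\omega^2\mu_j^2$, gives $\cos(\theta/2)=\mu$ at $\omega=2$. His optimal convergence factor is then

$$\varrho=\frac{1-\sin(\theta/2)}{1+\sin(\theta/2)}. \tag{2.5}$$

Since $\varrho\approx1-\theta$ for small $\theta$, the bounds (1.2) extend the order of Young's rate to all positive definite matrices, up to the logarithm.

## 3. Nearly optimal relaxation.

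### 3.1. The logistic schedule.

**Algorithm 3.1** One logistic pass with rate $\eta>0$ and half-length $T$.

1. *For* $t=-T,-T+1,\dots,T$, *Do*
2. $\quad$*Perform Algorithm 2.1 with* $\tau=\tau_t=e^{\eta t}$.
3. *EndDo*

A pass multiplies the error by $\Phi_{\eta,T}=H(\tau_T)\cdots H(\tau_{-T})$. Parameters in geometric progression go back to the ADI method [13], where the classical analysis relies on commuting matrices. The matrices $H(\tau_t)$ do not commute in general. We use instead that $(\tau_s+\tau_t)/\sqrt{\tau_s\tau_t}$ depends only on $s-t$.

**THEOREM 3.1.** *Let $c_w=2\sum_j(w_j+w_j^{-1})$. For any rank, any weights, $\eta>0$ and integer $T\ge0$,*

$$\|\Phi_{\eta,T}\|\le2e^{-\pi\theta/(2\eta)}+\frac{c_w}{\eta}e^{-\eta T}.$$

*Proof.* Let $\Psi_T=\Phi_{\eta,T}U^{-T}$. By (2.2), $\|\Psi_{T+1}-\Psi_T\|\le c_we^{-\eta(T+1)}$. Hence $\Psi_T$ has a limit $\Psi$, and $\|\Psi_T-\Psi\|\le c_we^{-\eta T}/\eta$. As $U$ is orthogonal, it suffices to prove

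$$\|\Psi\|^2\le4e^{-\pi\theta/\eta}. \tag{3.1}$$

Fix a unit vector $\boldsymbol y\in\mathcal R(A)$. For $t\in\mathbf Z$, define

$$\boldsymbol e_t=\lim_{T\to\infty}H(\tau_t)\cdots H(\tau_{-T})U^{-T}\boldsymbol y,\qquad \boldsymbol g_t=\sqrt{2\tau_t}\,F(\tau_t)\boldsymbol e_{t-1}.$$

By (2.2), the limit exists and $\boldsymbol e_t=H(\tau_t)\boldsymbol e_{t-1}$. Also,

$$\boldsymbol e_t-U^{t+1}\boldsymbol y\to\boldsymbol 0\quad(t\to-\infty),\qquad \boldsymbol e_t\to\Psi\boldsymbol y\quad(t\to\infty).$$

The matrix $F(\tau)$ is bounded near $\tau=0$, because $N$ is nonsingular, and it is $O(1/\tau)$ at infinity. Therefore $\sum_t\|\boldsymbol g_t\|<\infty$.

For each lag $l\in\mathbf Z$, Lemma 2.2 gives

$$(\boldsymbol e_{t+l-1},\boldsymbol e_{t-1})-(\boldsymbol e_{t+l},\boldsymbol e_t)=\cosh(\eta l/2)\,(\boldsymbol g_{t+l},\boldsymbol g_t).$$

The sum over $t$ telescopes:

$$(U^l\boldsymbol y,\boldsymbol y)-\|\Psi\boldsymbol y\|^2=\cosh(\eta l/2)\sum_t(\boldsymbol g_{t+l},\boldsymbol g_t).$$

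Dividing by $\cosh(\eta l/2)$ and summing over $l$, we obtain

$$\sum_l\frac{(U^l\boldsymbol y,\boldsymbol y)-\|\Psi\boldsymbol y\|^2}{\cosh(\eta l/2)}=\Big\|\sum_t\boldsymbol g_t\Big\|^2\ge0. \tag{3.2}$$

By the Poisson summation formula,

$$f(\varphi):=\sum_{l\in\mathbf Z}\frac{e^{il\varphi}}{\cosh(\eta l/2)}=\frac{2\pi}\eta\sum_{k\in\mathbf Z}\operatorname{sech}\frac{\pi(\varphi+2\pi k)}\eta .$$

Expanding $\boldsymbol y$ in orthonormal eigenvectors of $U$, we deduce from (3.2) that

$$\|\Psi\boldsymbol y\|^2\le\max_{\theta\le|\varphi|\le\pi}\frac{f(\varphi)}{f(0)}.$$

Let $\beta=e^{-2\pi^2/\eta}$. From $e^{-|s|}\le\operatorname{sech}s\le2e^{-|s|}$ we get

$$f(0)\ge\frac{2\pi}{\eta}\,\frac1{1-\beta},\qquad f(\varphi)\le\frac{2\pi}\eta\,\frac{4e^{-\pi\theta/\eta}}{1-\beta}\quad(\theta\le|\varphi|\le\pi).$$

This proves (3.1). $\square$

For unit weights, $c_w=4n$. For $0<\eta\le\pi$, we put

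$$T(\eta)=\lceil\eta^{-1}\ln(16n/\eta)\rceil .$$

**COROLLARY 3.2.** *Assume that $A$ has full column rank, and take unit weights. If $0<\eta\le3\theta/4$, then $\|\Phi_{\eta,T(\eta)}\|<1/2$. In particular, the upper bound in (1.2) holds.*

*Proof.* The two terms in Theorem 3.1 are at most $2e^{-2\pi/3}<1/4$ and $1/4$. For $\eta=3\theta/4$, the pass has $2T(\eta)+1\le(3/\theta)\ln(22n/\theta)+3$ sweeps. $\square$

Repeating the pass $\lceil\log_2(1/\varepsilon)\rceil$ times reduces the error by the factor $\varepsilon$.

To halve the error, one need not know $\theta$. Run the passes with $\eta=1,\frac12,\frac14,\dots$ in turn. No sweep increases the error, and the lengths of the passes grow geometrically. This sequence of parameters depends only on $n$, and it halves the error within $O(\theta^{-1}\ln(22n/\theta))$ sweeps for every $A$ of full column rank.

### 3.2. Sharpness of the exponent.

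The exponent in Theorem 3.1 is exact for each individual full-rank matrix with nonorthogonal columns.

**THEOREM 3.3.** *Fix the weights and a matrix $A$ of full column rank with $\theta<\pi$. Then, as $\eta\to0$,*

$$(1-o(1))\,e^{-\pi\theta/(2\eta)}\le\inf_T\|\Phi_{\eta,T}\|\le2e^{-\pi\theta/(2\eta)}.$$

*Proof.* The norm $\|\Phi_{\eta,T}\|$ is nonincreasing in $T$, so the infimum is $\|\Psi\|$. The upper bound is (3.1).

For the lower bound, let $h=\pi/(2\eta)$ and

$$\Psi(z)=\lim_{T\to\infty}H(e^{\eta(z+T)})\cdots H(e^{\eta(z-T)})U^{-T}.$$

This is a connection matrix of a $q$-difference equation in the sense of Birkhoff [1]. The poles of $H$ are real and negative. Moreover, $H(\tau)=U+O(|\tau|)$ at zero and $H(\tau)=I+O(1/|\tau|)$ at infinity. Hence the limit is locally uniform, and holomorphic, in $|\operatorname{Im}z|<2h$. It satisfies $\Psi(0)=\Psi$ and $\Psi(z+1)=\Psi(z)U^{-1}$. It is unitary on the lines $\operatorname{Im}z=\pm h$, where all the parameters are imaginary.

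Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be orthonormal eigenvectors of $U$, with eigenvalues $e^{i\varphi_j}$, where $\theta\le\varphi_j\le2\pi-\theta$ and $\varphi_1=\theta$. The function $e^{i\varphi_jz}\Psi(z)\boldsymbol y_j$ has period 1, so

$$\Psi(z)\boldsymbol y_j=\sum_{k\in\mathbf Z}\boldsymbol c_{jk}e^{-i\nu_{jk}z},\qquad\nu_{jk}=\varphi_j+2\pi k .$$

Parseval's identity on the two lines gives $\sum_k\|\boldsymbol c_{jk}\|^2e^{\pm2h\nu_{jk}}=1$. With $p_{jk}=\|\boldsymbol c_{jk}\|^2e^{2h\nu_{jk}}$, it follows that

$$\sum_kp_{jk}=1,\qquad\|\boldsymbol c_{jk}\|\le e^{-h|\nu_{jk}|},\qquad p_{jk}\le e^{-4h|\nu_{jk}|}\quad(k<0). \tag{3.3}$$

We now integrate $\operatorname{tr}(\Psi^*\Psi')=(\det\Psi)'/\det\Psi$ from $ih$ to $1+ih$. By Parseval's identity, the left-hand side gives $-i\sum_{j,k}\nu_{jk}p_{jk}$. The right-hand side gives the total change of $\log\det H(is)$ as $s$ runs from $0$ to $\infty$. Since

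$$\det H(is)=\prod_j\frac{isw_j-1}{isw_j+1}=\prod_je^{i(\pi-2\arctan(sw_j))},$$

this change is $-in\pi$. Thus $\sum_{j,k}\nu_{jk}p_{jk}=n\pi$.

As $U$ is real, the $\varphi_j$ are symmetric about $\pi$, so also $\sum_j\varphi_j=n\pi$. Therefore $\sum_{j,k}kp_{jk}=0$. For $k<0$ we have $|\nu_{jk}|\ge\theta+2\pi(|k|-1)$. By (3.3),

$$1-p_{10}\le\sum_{j,k}|k|p_{jk}=2\sum_j\sum_{k<0}|k|p_{jk}\le\frac{2ne^{-4h\theta}}{(1-e^{-8\pi h})^2}\to0\qquad(h\to\infty).$$

Finally, $|\theta+2\pi k|\ge2\pi-\theta>\theta$ for $k\neq0$, and so

$$\|\Psi\boldsymbol y_1\|\ge\sqrt{p_{10}}\,e^{-h\theta}-\sum_{k\ne0}e^{-h|\theta+2\pi k|}=(1-o(1))e^{-h\theta}.\qquad\square$$

Theorem 3.3 also limits the asymptotic rates of stationary SOR, taken over all parameters together.

**COROLLARY 3.4.** *Under the assumptions of Theorem 3.3,*

$$\int_0^\infty\ln\frac1{\rho(H(\tau))}\,\frac{d\tau}\tau\le\frac{\pi\theta}2 .$$

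*Equality holds if $G$ is consistently ordered and the weights are 1.*

*Proof.* Fix $a,\epsilon>0$ and an integer $l\ge1$. Group the factors of $\Psi$ with $|\ln\tau_t|\le a$ into consecutive blocks of length $l$, and bound all remaining factors by 1. By uniform continuity of $H$,

$$-\frac{\pi\theta}2=\lim_{\eta\to0}\eta\ln\|\Psi\|\le\frac1l\int_{-a}^a\ln\big(\|H(e^y)^l\|+\epsilon\big)\,dy .$$

Let $\epsilon\to0$, then $l\to\infty$ through powers of 2, and then $a\to\infty$. Monotone convergence gives the inequality.

In the consistently ordered case, put $s=\sin(\theta/2)$ and $\mu=\sqrt{1-s^2}$. Young's formulas [19] read $\rho=(1-\tau)/(1+\tau)$ for $\tau\le s$, and $\rho=(\mu+\sqrt{\tau^2-s^2})^2/(1+\tau)^2$ for $\tau\ge s$. The derivative of the integral with respect to $s$ is

$$\frac{2s}\mu\int_s^\infty\frac{d\tau}{\tau\sqrt{\tau^2-s^2}}=\frac\pi\mu .$$

By the inequality, the integral tends to 0 with $s$. It therefore equals $\pi\arcsin s=\pi\theta/2$. $\square$

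### 3.3. Lower bound for monotone schedules.

We say that a sequence has *at most $p$ runs* if it can be cut into at most $p$ consecutive monotone pieces. In the next theorem the schedule may depend on $\boldsymbol b$, so adaptive strategies are included.

**THEOREM 3.5.** *Assume that $A$ has full column rank, fix any weights, and start from $\boldsymbol x=\boldsymbol 0$. Suppose that for each $\boldsymbol b\in\mathcal R(A)$ the error can be halved by at most $k$ forward sweeps, with a sequence of parameters $\tau_t>0$ having at most $p$ runs. Then*

$$pk\ge\frac1{32}\cot\frac\theta2 .$$

*In particular, the lower bound in (1.2) holds.*

*Proof.* Let $\gamma=\|K\|=\frac12\cot(\theta/2)$, which we may assume positive. Choose orthonormal $\boldsymbol u,\boldsymbol v\in\mathcal R(A)$ with $K\boldsymbol u=\gamma\boldsymbol v$ and $K\boldsymbol v=-\gamma\boldsymbol u$.

For $\boldsymbol b=\boldsymbol u$, let $\tau_t$ be the parameters and $\boldsymbol e_t$ the errors, from $\boldsymbol e_0=\boldsymbol u$ to the final error $\tilde{\boldsymbol u}$. Put

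$$\boldsymbol d_t=\boldsymbol e_{t-1}-\boldsymbol e_t,\qquad\boldsymbol m_t=\tfrac12(\boldsymbol e_{t-1}+\boldsymbol e_t).$$

For $\boldsymbol b=\boldsymbol v$, define $\sigma_s$, $\boldsymbol d_s'$, $\boldsymbol m_s'$ and $\tilde{\boldsymbol v}$ in the same way. All errors have norm at most 1.

By (2.3), $\boldsymbol m_t=(K+\tau_tQ)\boldsymbol d_t$ and $\boldsymbol m'_s=(K+\sigma_sQ)\boldsymbol d'_s$. Since $Q$ is symmetric and $K$ is skew symmetric, we can eliminate $Q$:

$$(\boldsymbol d'_s,K\boldsymbol d_t)=c_{st}(\boldsymbol d'_s,\boldsymbol m_t)-(1-c_{st})(\boldsymbol d_t,\boldsymbol m'_s),\qquad c_{st}=\frac{\sigma_s}{\sigma_s+\tau_t}. \tag{3.4}$$

For fixed $t$ and $0<y<1$, the set $\{s:c_{st}>y\}$ is a union of at most $p$ intervals. The sum of $\boldsymbol d'_s$ over an interval is a difference of two errors. Hence

$$\Big\|\sum_sc_{st}\boldsymbol d'_s\Big\|=\Big\|\int_0^1\sum_{s:\,c_{st}>y}\boldsymbol d'_s\,dy\Big\|\le2p .$$

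Likewise $\|\sum_t(1-c_{st})\boldsymbol d_t\|\le2p$ for fixed $s$. Summing (3.4) over $s$ and $t$ gives

$$(\boldsymbol v-\tilde{\boldsymbol v},K(\boldsymbol u-\tilde{\boldsymbol u}))\le4pk. \tag{3.5}$$

Write $\tilde{\boldsymbol u}=\alpha\boldsymbol u+\boldsymbol u_1$ and $\tilde{\boldsymbol v}=\beta\boldsymbol v+\boldsymbol v_1$, with $\boldsymbol u_1\perp\boldsymbol u$ and $\boldsymbol v_1\perp\boldsymbol v$. Then $\|\boldsymbol u_1\|^2\le\frac14-\alpha^2$ and $\|\boldsymbol v_1\|^2\le\frac14-\beta^2$. The left-hand side of (3.5) equals $\gamma(1-\alpha)(1-\beta)+(\boldsymbol v_1,K\boldsymbol u_1)$, which is at least

$$\gamma\Big[(1-\alpha)(1-\beta)-\tfrac14+\tfrac12(\alpha^2+\beta^2)\Big]=\gamma\Big[\tfrac14+\tfrac12(1-\alpha-\beta)^2\Big]\ge\frac\gamma4 .$$

Thus $pk\ge\gamma/16$. $\square$

Taking $p=k$ shows that even unrestricted sequences $\tau_t$ need $k\ge(\cot(\theta/2)/32)^{1/2}$.

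## 4. Inner-iteration preconditioning without tuning.

Consider CGLS with a symmetric positive definite preconditioning matrix $P$, as in [10, Algorithm 2.2]. It stores $O(m+n)$ numbers besides $A$ and the preconditioner. If $\kappa$ is the condition number of $APA^{\mathsf T}$ on $\mathcal R(A)$, the Chebyshev estimate [5] for the error after $k$ steps is

$$\|\boldsymbol e_k\|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|\boldsymbol e_0\|. \tag{4.1}$$

### 4.1. Full column rank.

Take $P=N^{-1}+N^{-\mathsf T}$. To compute $PA^{\mathsf T}\boldsymbol r$, perform a forward and a backward sweep with $\omega=2$, both from the residual $\boldsymbol r$, and add the corrections. We also consider BA-GMRES, which is GMRES applied to $BA\boldsymbol x=B\boldsymbol b$, with the single sweep $B=N^{-1}A^{\mathsf T}$.

**THEOREM 4.1.** *Assume that $A$ has full column rank, and define $\varrho$ by (2.5). Then these CGLS and BA-GMRES methods satisfy, respectively,*

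$$\|\boldsymbol e_k\|\le2\varrho^k\|\boldsymbol e_0\|,\qquad\|B\boldsymbol r_{2k}\|\le2\|A\|\|A^\dagger\|\,\varrho^k\|B\boldsymbol r_0\|.$$

*Moreover, $\varrho\le e^{-1/(17k_*)}$.*

*Proof.* The matrix $P=N^{-1}GN^{-\mathsf T}$ is positive definite. The spectrum of $APA^{\mathsf T}=2I-U-U^{-1}$ lies in $[4\sin^2(\theta/2),4]$, so (4.1) gives the first bound.

Let $c$ be the Chebyshev polynomial of degree $k$ for this interval, scaled so that $c(0)=1$. Define $q$ by $q(1-z)=z^kc(2-z-z^{-1})$. Then $\deg q\le2k$, $q(0)=1$ and $\|q(I-U)\|\le2\varrho^k$. The second bound follows from $q(BA)=A^\dagger q(I-U)A$.

Finally, $\ln(1/\varrho)\ge2\sin(\theta/2)$, and Theorem 3.5 gives $1/\sin(\theta/2)\le1+\cot(\theta/2)\le33k_*$. $\square$

Thus CGLS reduces the error by $\varepsilon$ in $O(k_*\ln(2/\varepsilon))$ sweeps, with no parameter to choose. A cost proportional to $1/\theta$ was already obtained by averaging in [14], and minimal residual methods for shifted unitary matrices are studied in [7]. The new point is the comparison with the optimally tuned count $k_*$.

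### 4.2. Arbitrary rank.

For rank-deficient $A$, the angle $\theta$ can vanish. Indeed, $\det U=(-1)^n$, so $U$ has the eigenvalue 1 whenever $n-\operatorname{rank}A$ is odd; cf. [14]. We therefore compare with tuned SOR directly. The weights are 1 throughout this subsection.

First, the logistic pass stays within a logarithmic factor of the best constant $\omega$.

**THEOREM 4.2.** *Let $A$ have any rank, and suppose that $\|H(\sigma)^k\|\le1/2$ for some $\sigma>0$. If $0<\eta\le(\ln2)/k$, then $\|\Phi_{\eta,T(\eta)}\|\le3/4$.*

*Proof.* The operator $H(\sigma)^k$ has distance at least $1/2$ from both $U^k$ and $I$. By (2.2), $1/(4nk)\le\sigma\le4nk$. The pass therefore contains $k$ consecutive parameters in $[\sigma,2\sigma]$.

Let $\tau\in[\sigma,2\sigma]$, $\boldsymbol f=F(\tau)\boldsymbol e$ and $\boldsymbol f'=F(\sigma)\boldsymbol y$. By Lemma 2.2,

$$\begin{aligned}\|H(\tau)\boldsymbol e-H(\sigma)\boldsymbol y\|^2-\|\boldsymbol e-\boldsymbol y\|^2&=2(\sigma+\tau)(\boldsymbol f,\boldsymbol f')-2\tau\|\boldsymbol f\|^2-2\sigma\|\boldsymbol f'\|^2\\&\le\frac{(\tau-\sigma)^2}{2\sigma}\|\boldsymbol f\|^2\le\frac18\big(\|\boldsymbol e\|^2-\|H(\tau)\boldsymbol e\|^2\big).\end{aligned}$$

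Apply these $k$ sweeps, and also $H(\sigma)^k$, to the same unit vector. Let $x$ be the norm of the first result. Summing the inequality gives $x\le\frac12+\sqrt{(1-x^2)/8}$, which forces $x\le3/4$. The other sweeps of the pass do not increase the error. $\square$

Next, one fixed preconditioner competes with all sequences of parameters. Let $J=\lceil3\log_2(4n)\rceil$ and

$$P=\frac12\sum_{j=-J}^{J}\Big[(N+2^jW)^{-1}+(N+2^jW)^{-\mathsf T}\Big]. \tag{4.2}$$

This matrix is positive definite for any rank, since each $N+2^jW$ has a positive definite symmetric part. Applying $PA^{\mathsf T}$ takes $4J+2$ independent sweeps, and no matrix is stored.

**THEOREM 4.3.** *Let $A$ have any rank. Suppose that each error can be halved by at most $k$ forward or backward sweeps with parameters $\omega_t\in(0,2]$, which may depend on that error. Then, for (4.2),*

$$\kappa\le32(2J+1)k^2 .$$

*Hence CGLS reduces the error by $\varepsilon\in(0,1)$ within $O(k\log^{3/2}n\,\ln(2/\varepsilon))$ sweeps.*

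*Proof.* Column scaling changes neither $H(\tau)$ nor $S=APA^{\mathsf T}$, so assume $D=2I$ and $W=I$. The matrices $G$ and $N^{-1}+N^{-\mathsf T}=N^{-1}GN^{-\mathsf T}$ are positive semidefinite with diagonal entries 2. Thus all entries of $N$ and $N^{-1}$ have modulus at most 2, and $\|G\|,\|N\|,\|N^{-1}\|\le2n$.

Fix a unit vector $\boldsymbol e\in\mathcal R(A)$. Put $\boldsymbol g=A^{\mathsf T}\boldsymbol e$, $\boldsymbol\delta_\tau=(N+\tau I)^{-1}\boldsymbol g$ and

$$u(\tau)=(\boldsymbol e,(I-H(\tau))\boldsymbol e)=(\boldsymbol g,\boldsymbol\delta_\tau)=\big(\boldsymbol\delta_\tau,(\tfrac12G+\tau I)\boldsymbol\delta_\tau\big).$$

Then $0\le u\le2$ and $(\boldsymbol e,S\boldsymbol e)=\sum_{|j|\le J}u(2^j)$. We claim that

$$u(\tau)\le2(\boldsymbol e,S\boldsymbol e)\qquad\text{for all }\tau\ge0. \tag{4.3}$$

Suppose first that $2^{-J}\le\tau\le2^J$. The function $\operatorname{Re}\,\boldsymbol e^{\mathsf T}(I-H(z))\boldsymbol e$ is harmonic and nonnegative in the right half-plane. Harnack's inequality gives $u(\tau)\le\max(\tau/\sigma,\sigma/\tau)\,u(\sigma)$ for $\sigma>0$. Take for $\sigma$ an adjacent point $2^j$.

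If $\tau>\sigma=2^J$, then

$$u(\tau)\le\frac{\|\boldsymbol g\|^2}{\sigma},\qquad u(\sigma)\ge\frac{\sigma\|\boldsymbol g\|^2}{(\sigma+2n)^2}\ge\frac{\|\boldsymbol g\|^2}{2\sigma}.$$

If $\tau<\sigma=2^{-J}$, use $\boldsymbol\delta_\tau-\boldsymbol\delta_\sigma=(\sigma-\tau)(N+\tau I)^{-1}\boldsymbol\delta_\sigma$. Since $\|(N+\tau I)\boldsymbol v\|\ge\|N\boldsymbol v\|$ for all $\boldsymbol v$, this difference has norm at most $2n\sigma\|\boldsymbol\delta_\sigma\|\le2n\sqrt{\sigma u(\sigma)}$. The triangle inequality in the norm defined by $\frac12G+\sigma I$, with $\sigma\le(4n)^{-3}$, gives

$$\sqrt{u(\tau)}\le\big(1+2n\sqrt{2n\sigma}\big)\sqrt{u(\sigma)}\le\sqrt{2u(\sigma)}.$$

This proves (4.3).

For $H=H(\tau)$ or $H(\tau)^{\mathsf T}$, we have $\|\boldsymbol e-H\boldsymbol e\|^2\le2u(\tau)\le4(\boldsymbol e,S\boldsymbol e)$. If $H_l\cdots H_1$ halves $\boldsymbol e$ and $l\le k$, then

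$$\tfrac12\le\|\boldsymbol e-H_l\cdots H_1\boldsymbol e\|\le\sum_{t=1}^l\|\boldsymbol e-H_t\boldsymbol e\|\le2k\sqrt{(\boldsymbol e,S\boldsymbol e)} .$$

So the spectrum of $S$ on $\mathcal R(A)$ lies in $[1/(16k^2),\,2(2J+1)]$. The sweep count follows from (4.1). $\square$

The last step resembles the use of the smallest nonzero singular value of the generator as the spectral gap of a nonreversible Markov chain [4].

## 5. Examples.

### 5.1. Comparison with constant relaxation.

Let $Z$ be the $n\times n$ lower shift matrix, and define $N=(I-Z)^{1/2}$ by the binomial series. For $\boldsymbol v\in\mathbf C^n$,

$$\boldsymbol v^*N\boldsymbol v=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{i\xi})^{1/2}\Big|\sum_jv_je^{ij\xi}\Big|^2d\xi .$$

The argument of $(1-e^{i\xi})^{1/2}$ lies in $[-\pi/4,\pi/4]$. Hence $G=N+N^{\mathsf T}$ is positive definite, and (2.4) gives $\theta\ge\pi/2$. Let $A$ be the Cholesky factor of $G$.

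**THEOREM 5.1.** *For this matrix and unit weights, consider forward sweeps whose product has norm at most $1/2$.*

*(i) A logistic pass achieves this with $O(\log n)$ sweeps.*

*(ii) Every constant $\omega$ needs at least $n^{1/4}/6$ sweeps.*

*(iii) Every sequence of parameters in $(0,2)$, monotone or not, needs $\Omega(\log n)$ sweeps.*

*Proof.* Part (i) is Corollary 3.2.

Here $W=I$. Write $(1-z)^{1/2}=1-\sum_{l\ge1}c_lz^l$, where $c_l>0$ and $\sum_lc_l=1$. The tails $s_j=\sum_{l>j}c_l=4^{-j}\binom{2j}j$ satisfy $s_j\le(j+1)^{-1/2}$, and $s_j\ge1/(2\sqrt j)$ for $j\ge1$. Row $j$ of $G$ sums to $s_{j-1}+s_{n-j}$. Gershgorin's theorem and the Rayleigh quotient of the vector of ones give

$$n^{-1/2}\le\lambda_{\min}(G)\le4n^{-1/2}.$$

(ii) Suppose that $\|H(\tau)^k\|\le1/2$. Then $\|(I-H(\tau))^{-1}\|\le2k$. The symmetric part of (2.3) gives $\tau/\lambda_{\min}(G)\le2k$, so $\tau\le8kn^{-1/2}$. Taking determinants gives $|1-\omega|^k\le1/2$. As $|1-\omega|\ge1-2\tau$, this implies $\tau\ge1/(4k)$. Hence $k^2\ge\sqrt n/32$.

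(iii) Suppose that $k\le\ln n$ sweeps suffice. For $n^{-1/2}\le\xi\le1$, let $v_j=n^{-1/2}e^{-ij\xi}$ and $\nu=(1-e^{i\xi})^{1/2}$. Both $|\nu|$ and $\operatorname{Re}\nu$ are within constant factors of $\sqrt\xi$. The bound on the tails gives

$$\|(N-\nu I)\boldsymbol v\|,\ \|(N^{\mathsf T}-\bar\nu I)\boldsymbol v\|\le\epsilon:=\sqrt{(1+\ln n)/n}.$$

In particular, $\|A\boldsymbol v\|^2\ge2\operatorname{Re}\nu-2\epsilon=\Omega(n^{-1/4})$.

Let $h_t=(\tau_t-\bar\nu)/(\tau_t+\nu)$, so that $|h_t|\le1$. Then

$$H(\tau_t)A\boldsymbol v-h_tA\boldsymbol v=-A(N+\tau_tI)^{-1}\big[(N^{\mathsf T}-\bar\nu I)\boldsymbol v+h_t(N-\nu I)\boldsymbol v\big].$$

Since $A(N+\tau_tI)^{-1}=(I-H(\tau_t))(A^\dagger)^{\mathsf T}$, the right-hand side has norm at most $4\epsilon n^{1/4}$. Over $k$ sweeps, these terms add up to $o(\|A\boldsymbol v\|)$, uniformly in $\xi$. Thus $\prod_t|h_t|\le\frac12+o(1)$. For large $n$,

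$$\frac12\le\sum_t(1-|h_t|^2)=\sum_t\frac{4\tau_t\operatorname{Re}\nu}{|\tau_t+\nu|^2}\le4\sum_t\min\Big(\frac{\tau_t}{|\nu|},\frac{|\nu|}{\tau_t}\Big).$$

Integrate against $d\xi/\xi$ over $[n^{-1/2},1]$. The left-hand side gives $\frac14\ln n$, and each term on the right gives $O(1)$. $\square$

### 5.2. Oscillating schedules.

The factor $p$ in Theorem 3.5 cannot be omitted. For $0<\mu<1$, let

$$A^{\mathsf T}A=I-\frac{\mu}{\sqrt2}\begin{pmatrix}0&1&0&-1\\1&0&1&0\\0&1&0&1\\-1&0&1&0\end{pmatrix}.$$

The vector with entries $v_j=\frac12e^{-ij\pi/4}$ satisfies $\operatorname{Re}\boldsymbol v^*N\boldsymbol v=(1-\mu)/2$ and $|\operatorname{Im}\boldsymbol v^*N\boldsymbol v|=\mu/4$. By (2.4), $\theta=O(1-\mu)$ as $\mu\to1$.

In the order $1,3,2,4$, however, the matrix is consistently ordered, with reflection angle $2\arccos\mu\ge2\sqrt{1-\mu}$. By Corollary 3.2, some product of $O(\theta^{-1/2}\ln(1/\theta))$ factors $I-\omega P_j$ has norm below $1/2$.

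Such a product can be imitated in the original order. Take the weights $w_j=\Lambda^j$, and write $R_j=I-2P_j$. As $\Lambda\to\infty$, the sweeps with $\tau=c\Lambda^{-j}$, $c>0$, and with $\tau=\Lambda^{-j-1/2}$ converge to

$$(I-\omega P_j)R_{j-1}\cdots R_1,$$

where every $\omega\in(0,2]$ occurs. Since $R_i^2=I$, induction on $j$ shows that each $I-\omega P_j$ is a product of a bounded number of these limits. For large $\Lambda$, therefore, $O(\theta^{-1/2}\ln(1/\theta))$ sweeps halve every error. The square-root bound after Theorem 3.5 is thus sharp up to a logarithm when weights are allowed.

## 6. Conclusions.

For every least squares problem of full column rank, the reflection angle determines how many sweeps SOR needs to halve the error with the best monotone relaxation, up to one logarithmic factor. The logistic schedule attains this count without any assumption on the ordering, and its exponent $\pi\theta/(2\eta)$ is exact when the columns are not orthogonal. The best constant $\omega$ can be slower by a power of $n$.

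As an inner iteration, the value $\omega=2$ gives a CGLS method within a constant factor of this optimum, with short recurrences and no tuning. For arbitrary rank, $O(\log n)$ fixed parameters are enough to match any sequence of common parameters up to a factor $O(\log^{3/2}n)$.

We have not shown that these methods are always as fast as tuned BA-GMRES, which can exploit clustered eigenvalues. It also remains open whether oscillating schedules with unit weights can beat the order $1/\theta$.
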